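# How Much Can a Decreasing Schedule Improve Phased TD(λ)?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Singh proposed lowering λ from one phase of TD(λ) to the next. We determine, up to a subpolynomial factor, the most that this can gain over the best fixed λ. We consider tabular phased updates on a finite process with horizon $H=1/(1-\gamma)$ and at least $2H^2$ trajectories per state and phase. Error is the largest mean squared error over states. A schedule is chosen in advance, starts at λ = 1 and never increases.

We construct a process on which such a schedule beats the asymptotic error of every fixed λ by a factor $\Omega(H^{2/5}/\log^2H)$. Conversely, for each schedule we find one fixed λ whose asymptotic error is at most $H^{2/5+o(1)}$ times the schedule's error, on every process. The exponent of the largest possible gain is therefore exactly 2/5.

## 1 Introduction

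Kearns and Singh [4] bound the error of phased TD(λ) by a recurrence $\Delta_t\le a_\lambda+b_\lambda\Delta_{t-1}$. Optimizing it one phase at a time suggests a decreasing schedule for λ, which they predict will outperform every constant value.

Their recurrence can only show that a schedule is faster. When it is iterated along a schedule that starts at λ = 1, the result is a convex combination of the asymptotes $a_\lambda/(1-b_\lambda)$. The bound for a schedule is thus never below the bound for the best fixed λ, run to convergence. We ask whether the true error of a schedule can be below all the true asymptotes, and by how much.

Singh and Dayan [7] computed exact error curves for particular chains, and White and White [9] gave a greedy rule for adapting λ. Daley, White and Machado [3] compared the variance of a λ-return with that of a multi-step return. Cheikhi and Russo [2] explained the advantage of batch TD through the pooling of trajectories. Closest to our setting, Pan and Schölkopf [6] proved that the limiting variance of phased multi-step TD is at most that of Monte Carlo. They identified averaging over distinct bootstrap states as a source of the improvement, and our example uses this mechanism. Comparison with Monte Carlo limits the gain of a schedule to $O(H)$. We know of no earlier improvement on that limit, and of no earlier polynomial separation from all fixed λ.

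For tabular phased updates with $n\ge2H^2$ trajectories, worst-state mean squared error, and predetermined decreasing schedules that start at λ = 1, we prove the following:

1. No schedule improves on the best asymptote by more than a factor $H^{2/5+o(1)}$. A competing fixed λ can be read off from the schedule without knowing the process (Theorem 1).
2. On an explicit process, a schedule reaches error $O(\log H/n)$ in $O(H^{2/5})$ phases, while every fixed λ has asymptotic error $\Omega(H^{2/5}/(n\log H))$ (Theorem 2).

The main tool is a recurrence across time scales that holds for every finite Markov chain, with no assumption of mixing or reversibility. The general strategy, induction on scales, is borrowed from harmonic analysis.

## 2 Technical Preliminaries

Fix a policy in a finite MDP with rewards in $[-1,1]$. Let $P$ be its transition matrix and $V$ its value function, with $\gamma=1-1/H$. Throughout, $H$ exceeds a sufficiently large absolute constant, and $C,c$ are positive absolute constants that may change from line to line.

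In each phase, TD(λ) draws $n$ fresh trajectories from every state. It replaces the estimate $\hat V(s_0)$ by the average, over those starting at $s_0$, of
$$\hat V(s_0)+\sum_{l\ge0}(\gamma\lambda)^l\big(r_l+\gamma\hat V(s_{l+1})-\hat V(s_l)\big).$$
This is the update of [4], and λ = 1 is Monte Carlo.

We number the phases of a schedule backward, so that $\lambda_0$ is used last. A *decreasing schedule* is a deterministic sequence $\sigma=(\lambda_0,\dots,\lambda_J)$ with $0\le\lambda_0\le\dots\le\lambda_J=1$. The opening Monte Carlo phase erases the initial estimate, whose influence would otherwise not vanish with $n$. We may assume that only $\lambda_J$ equals 1.

Define
$$v(x)=\mathrm{Var}(r_0+\gamma V(s_1)\mid s_0=x),\qquad f_\lambda=\sum_{l\ge0}(\gamma\lambda)^{2l}P^lv,\qquad B_\lambda=\sum_{k\ge1}(1-\lambda)\lambda^{k-1}(\gamma P)^k.$$
The rows of $B_\lambda$ sum to $b_\lambda=(1-\lambda)\gamma/(1-\gamma\lambda)\le\gamma$. Put $Q_j=B_{\lambda_0}\cdots B_{\lambda_{j-1}}$. Then $Q_j=\mathbf E[(\gamma P)^{S_j}]$, where $S_j$ is a sum of independent geometric variables on $\{1,2,\dots\}$ with means $L_i=1/(1-\lambda_i)$, $i<j$. Let
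$$A(\sigma)=\max_s\sum_j\sum_xQ_j(s,x)^2f_{\lambda_j}(x).\tag{1}$$
Write $A(\lambda)$ for the same expression with the infinite constant sequence λ.

**Lemma 1** *(Error Formula) Let $n\ge2H^2$. At the end of a decreasing schedule σ, the error $\max_s\mathbf E(\hat V(s)-V(s))^2$ lies in $[A(\sigma)/n,\,2A(\sigma)/n]$. For fixed λ, all limit points of this error lie in $[A(\lambda)/n,\,2A(\lambda)/n]$.*

**Proof:** This is a standard variance decomposition; compare [6, 8]. For fixed λ we may start at $\hat V=V$, since two runs on the same data approach each other at rate $b_\lambda$. In both cases, $e=\hat V-V$ then has mean zero after every phase.

A target minus $V(s_0)$ equals
$$\sum_l(\gamma\lambda)^l\big(r_l+\gamma V(s_{l+1})-V(s_l)\big)+\sum_{k\ge1}(1-\lambda)\lambda^{k-1}\gamma^ke(s_k).$$
The first sum consists of martingale differences and has variance $f_\lambda(s_0)$. Its covariance with the second sum is linear in $e$, and so averages to zero.

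Thus $e_{\rm new}=B_\lambda e+\xi$, where the coordinates of ξ are centered and independent given the past, and
$$f_\lambda(x)\le n\,\mathbf E\xi(x)^2\le f_\lambda(x)+m.$$
Here $m<\infty$ is the supremum of $\mathbf Ee(x)^2$ over states and completed phases. Unrolling, the error is (1) divided by $n$, plus a term in $[0,Hm/n]$.

Since $\|f_\lambda\|_\infty\le H(1-b_\lambda)\|v\|_\infty$, every sum of the form (1) is at most $H\|v\|_\infty$, by telescoping. Hence $m\le H(\|v\|_\infty+m)/n$, and so $m\le2H\|v\|_\infty/n$. The extra term is therefore at most $\|v\|_\infty/n$. The term $j=0$ of (1) shows that this is at most $A/n$. □

By convexity, every nonnegative row vector α of total mass at most 1 satisfies
$$\sum_j\sum_x(\alpha Q_j)(x)^2f_{\lambda_j}(x)\le A(\sigma).\tag{2}$$

## 3 Bounding the Gain of a Schedule

**Theorem 1** *(Limit on the Gain) For every decreasing schedule σ there is a $\lambda^*$, depending only on σ and $H$, such that on every finite process*
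$$A(\lambda^*)\le H^{2/5}\exp\big(C\sqrt{\log H\log\log H}\big)\,A(\sigma).$$

We first prove a recurrence for general Markov chains. We then use the schedule to bound its initial value and its additive term, and finally iterate it.

Write $a\lesssim b$ for $a\le C(\log H)^Cb$. Let $K$ be the least power of 4 above $\exp\sqrt{\log H\log\log H}$. Thus $K$ exceeds every fixed power of $\log H$, and the theorem allows us to lose a factor $K^C$. A *dyadic interval* of length ω, where ω is a power of 2, is an integer interval $[i\omega,(i+1)\omega)$.

### 3.1 A recurrence across time scales

Let $(X_t)$ be a finite Markov chain with matrix $P$, and fix a weight $0\le f\le H$ on its states. For a function $h$ of the state, let $\|h\|^2=\sum_xf(x)h(x)^2$. For a finitely supported function $g\ge0$ of time and state, let
$$\|g\|^2=\sum_t\|g(t,\cdot)\|^2,\qquad Z_g=\sum_{t\ge0}f(X_t)g(t,X_t).$$
For powers of two $\omega\le T$, we define two constants. Each is the least that works for all start states.

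- $N(T,\omega)$ satisfies $(\mathbf EZ_g^{4/3})^{3/2}\le N(T,\omega)\|g\|^2$ whenever $g$ is supported on times $[T,2T)$ and is constant in time on dyadic intervals of length ω.
- $\Gamma(T)$ satisfies $(\mathbf EZ_g^{4/3})^{3/2}\le\Gamma(T)\|h\|^2$ whenever $g(t,x)=h(x)\mathbf 1\{T/2\le t<3T\}$ with $h\ge0$.

**Lemma 2** *(Scale Recurrence) Let $\omega\le\ell$ be powers of two, and let $T=K\ell\le H^2$. Then*
$$N(T,\sqrt K\,\omega)\lesssim\sqrt K\,\big(N(\ell,\omega)+\Gamma(T)/\ell+1\big).\tag{3}$$

Simply adding up $K$ blocks would cost a factor $K$. To save a square root, we start the chain at a random time and estimate that time from the current state. The estimate is a reverse martingale, so it moves little during most blocks. When it moves little, the chain can visit a given state only during a small part of the block.

**Proof:** Fix a start state $y$ and an admissible $g$ with $\|g\|=1$. Put $w_0=\sqrt K\omega$. If $w_0>\ell$, then $h=\max_tg(t,\cdot)$ has $\|h\|^2\le1/\ell$, and (3) follows. So assume $w_0\le\ell$.

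*Step 1: a random starting time.* Let $k_w$ be the centered Gaussian density with standard deviation $w\ge1$. Its sum over the integers lies in $[1/2,2]$. For real $t$ and a test function $g'$, define
$$u_w(t,x)=\sum_{\tau\ge0}k_w(t-\tau)P^\tau(y,x),\qquad\Psi_w(g')=\sum_{z\in\mathbb Z}k_w(z)\,\mathbf EZ_{g'(\cdot+z)}^{4/3}.$$
The term $z$ corresponds to starting the chain at time $z$. The functional $\Psi_w^{3/4}$ is monotone and subadditive. We use three further facts.

(a) Write $Z^{4/3}=\sum_t(Z_{\ge t}^{4/3}-Z_{>t}^{4/3})$, where the subscripts restrict the times summed. The Markov property gives, for every integer $a$,
$$\Psi_w(g'(\cdot+a))=\sum_{t,x}u_w(t-a,x)\,e_{g'}(t,x).$$
Here $e_{g'}(t,x)\ge0$ is the expected summand for a chain that is at $x$ at time $t$. It vanishes off the support of $g'$ and depends on neither $w$ nor $a$. Inequalities between the $u$'s on that support therefore pass to the Ψ's.

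(b) For weights $a_z\ge0$, Minkowski's inequality gives $\sum_za_zZ_{g_z}^{4/3}\le Z_{\hat g}^{4/3}$, where $\hat g=(\sum_za_zg_z^{4/3})^{3/4}$.

(c) If $g'$ is supported on at most $3T$ times, Cauchy–Schwarz gives $Z_{g'}\le H^2\|g'\|$. So if $\|g'\|\le C$, an event of probability $O(H^{-3})$ contributes $O(1)$ to Ψ. We call such events negligible.

Let $g_1=g(\cdot-w_0)+g+g(\cdot+w_0)$. It has norm at most 3 and is supported on $[T-\ell,2T+\ell)$. Also $g\le g_1(\cdot+z)$ for $|z|\le w_0$. Hence
$$\mathbf EZ_g^{4/3}\le C\Psi_{w_0}(g_1).$$
We split the support of $g_1$ into $(\log H)^{O(1)}$ classes and bound each separately.

*Step 2: the classes.* First take the points with $u_{w_0}\le H^{-5}$. By (c) and Cauchy–Schwarz, the restriction of $g_1$ to these points has
$$\Psi_{w_0}\le CH^{2/3}\sum u_{w_0}fg_1\le CH^{2/3}(H\cdot H^{-5}\cdot T)^{1/2}\le C.$$

At the other points, put
$$\varphi_w=-w\,\partial_t\log u_w,\qquad\kappa_w=w\,\partial_t\varphi_w,\qquad\epsilon=1/\log H.$$
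The heat equation $\partial_wk_w=w\,\partial_t^2k_w$ gives
$$w\,\partial_w\log u_w=\varphi_w^2-\kappa_w\ge-\kappa_w.$$
Call $(t,x)$ *flat* if $\kappa_w(t,x)<\epsilon$ for all $w\in[w_0,\ell]$. Integrating shows that $u_\ell\ge e^{-2}u_{w_0}$ at a flat point. At any other point, let $w(t,x)$ be the least $w\in[w_0,\ell]$ with $\kappa_w(t,x)\ge\epsilon$. Then $u_{w(t,x)}\ge e^{-2}u_{w_0}$ there, for the same reason.

Give τ the distribution proportional to $k_w(t-\tau)P^\tau(y,x)$, and let $Y=(t-\tau)/w$. Differentiation yields Tweedie's formulas $\varphi_w=\mathbf EY$ and $\kappa_w=1-\mathrm{Var}\,Y$. Applying $w\partial_t$ or $w\partial_w$ to $\log u_w$ or to $\kappa_w$ gives a quantity of size at most $C(1+\mathbf EY^4)$. Wherever $u_w\ge H^{-6}$, the Gaussian tail and $P^\tau(y,x)\le1$ give $\mathbf EY^4\le C\log^2H$.

Let $\delta=(\log H)^{-4}$. Round $w(t,x)$ down to the grid $\{w_0e^{i\delta}\}$, and group the non-flat points by the rounded value. By the derivative bounds and continuity, a point $(t,x)$ in class $w$ satisfies
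$$u_w(t',x)\ge e^{-3}u_{w_0}(t,x),\qquad\partial_t\varphi_w(t',x)\ge\frac{\epsilon}{2w}\qquad\text{for }|t'-t|\le3\delta w.\tag{4}$$

*Step 3: flat points.* Let $g_2$ be the restriction of $g_1$ to the flat points. By (a), $\Psi_{w_0}(g_2)\le e^2\Psi_\ell(g_2)$. Starting times with $|z|>T/4$ are negligible. For the others, $g_2(\cdot+z)$ is supported on $[T/2,3T)$. Apply (b), using $k_\ell\le1/\ell$. The resulting $\hat g$ is at most
$$h(x)=\Big(\ell^{-1}\sum_tg_2(t,x)^{4/3}\Big)^{3/4}.$$
Hölder's inequality gives $\|h\|^2\le C\sqrt K/\ell$. Hence
$$\Psi_{w_0}(g_2)^{3/2}\le C\big(\sqrt K\,\Gamma(T)/\ell+1\big).$$

*Step 4: smoothing a non-flat class.* Let $g_3$ be the restriction of $g_1$ to class $w$, and write $\varphi=\varphi_w$. Choose a power of two $d\in(\delta w/2,\delta w]$. Since $\sqrt K\omega\le w\le\ell$, we have $\omega\le d\le\ell$. On each dyadic interval $I$ of length $d$, set
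$$\bar g(t,x)=\Big(d^{-1}\sum_{t'\in I\cup(I+d)}g_3(t',x)^{4/3}\Big)^{3/4}\qquad(t\in I).$$
Then $\|\bar g\|\le C$ by Hölder's inequality, and $\bar g$ is supported on $[T-2\ell,2T+\ell)$. By (a), (4) and (b),
$$\Psi_{w_0}(g_3)\le\frac{e^3}{d}\sum_{0\le a<d}\Psi_w(g_3(\cdot+a))\le e^3\Psi_w(\bar g).$$
Moreover, if $\bar g(\cdot,x)$ is positive on $I$, then $\varphi(\cdot,x)$ has slope at least $\epsilon/(2w)$ throughout $I$.

*Step 5: the martingale.* Start the chain at an integer time $U$ with law proportional to $k_w$. From now on $X_t$ denotes its state at absolute time $t$, with a dummy value for $t<U$. Then
$$\Phi_t=\mathbf E[U/w\mid X_t,X_{t+1},\dots]$$
is a reverse martingale, and $\Phi_t=\varphi(t,X_t)$ on $\{U\le t\}$. The event $U>T/2$ is negligible.

Cover the support of $\bar g$ by $K+3$ dyadic blocks $[t_i+\ell,t_i+2\ell)$, and let $\bar g_i$ be its restriction to block $i$. Each $t_i$ is at least $T/2$. Let $r$ range over the powers of two in $[K^{-1/2},H]$, and define
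$$Z_{i,r}=\mathbf 1\{U\le t_i\}\sum_tf(X_t)\bar g_i(t,X_t)\,\mathbf 1\{|\varphi(t,X_t)-\varphi(t_i,X_{t_i})|\le r\}.$$

Condition on $X_{t_i}$. Consider a dyadic interval of length $d$ on which $\bar g_i(\cdot,x)>0$. The times in it that pass the test for state $x$ lie in a subinterval of length at most $4rw/\epsilon$. Enlarge this set to a union of dyadic intervals of length ω. Because $\omega\le rw$, the enlarged set still occupies a fraction $\lesssim r$ of the interval. After a shift by $t_i$, the resulting test function is admissible for $N(\ell,\omega)$. Therefore
$$\mathbf EZ_{i,r}^{4/3}\lesssim\big(rN(\ell,\omega)\big)^{2/3}\|\bar g_i\|^{4/3}.\tag{5}$$

Let $o_i$ be the maximum of $|\Phi_t-\Phi_{t_i}|$ over $t$ in block $i$, and let $m_r$ be the number of blocks with $o_i>r/2$. We bound $m_r$ by counting jumps, as in Lépingle [5]. Run time backward from $2T+\ell$ to 0, and stop whenever Φ has moved by at least $r/4$ since the preceding stop. If $o_i>r/2$, there is a stop in $[t_i,t_i+2\ell)$. Each stop lies in at most two such intervals. So the square function Σ of the martingale sampled at the stops satisfies $\Sigma^2\ge m_rr^2/32$.

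Burkholder's inequality [1] states that, for $q\ge2$, the $L^q$ norm of the square function of a martingale is at most $q-1$ times that of its final value. Here it gives
$$\|\Sigma\|_{L^q}\le(q-1)\|U/w\|_{L^q}\le Cq^{3/2}.$$
Take $q=\log H$ and apply Markov's inequality. Outside a negligible event, $m_r\le C(\log H)^3/r^2$ for all our values of $r$. In particular $m_r=0$ for the largest one.

Assign block $i$ to the least $r\ge o_i$. The number of blocks assigned to $r$ is $\lesssim r^{-2}$. This includes $r=K^{-1/2}$, since there are only $K+3$ blocks. A block assigned to $r$ contributes exactly $Z_{i,r}$. Hölder's inequality and (5) now give
$$\Psi_w(\bar g)\lesssim1+\sum_rr^{-2/3}\sum_i\mathbf EZ_{i,r}^{4/3}\lesssim1+N(\ell,\omega)^{2/3}\sum_i\|\bar g_i\|^{4/3}\lesssim1+N(\ell,\omega)^{2/3}K^{1/3}.$$
Raising to the power 3/2 and combining the classes proves (3). □

The powers of $r$ cancel in the last display. This is the reason for working with the exponent 4/3.

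### 3.2 Choosing the fixed parameter

Let $D$ be the power of two in $[H^{2/5},2H^{2/5})$. For $s>0$, let $j(s)$ be the largest $j\le J$ with $\mathbf ES_j\le s$. Let $\Lambda_j$ be the odds $L_j-1$, clipped to $[1/D,D]$, where $L_J=\infty$.

Consider $\Lambda_{j(s)}$ at $s=2^{-i}D/16$ for $0\le i\le\lceil\sqrt{\log H}\rceil$. These values are monotone, and their total ratio is at most $D^2\le H$. Hence some $s\in[D/K,D/32]$ has $\Lambda_{j(2s)}\le K\Lambda_{j(s)}$. Fix this $s$ and set
$$j_0=j(s),\qquad\mathcal J=\{j_0,\dots,j(2s)\},\qquad\Lambda=\Lambda_{j_0},\qquad L=1+\Lambda,\qquad\lambda^*=\Lambda/L.$$
We have
$$|\mathcal J|\ge\frac{D}{K^2L},\qquad\mathbf ES_j\le\frac D{16},\qquad\mathrm{Var}\,S_j\le K\Lambda D\qquad(j\in\mathcal J).\tag{6}$$
For the variance, note that $\mathrm{Var}\,S_j=\sum_{i<j}L_i(L_i-1)$. Each of these $L_i$ is at most $D$, so $L_i-1\le\Lambda_i\le K\Lambda$. For the cardinality, suppose first that $L_{j(2s)}-1\le D$. Then the $L_j$ with $j\in\mathcal J$ are at most $KL$ and sum to at least $s$. Otherwise $L\ge D/K$, and $|\mathcal J|\ge1$ suffices.

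Now fix a process. Expression (1) is homogeneous in $v$, and the case $v=0$ is trivial. So we normalize $A(\sigma)=1$, which gives $v\le1$. As the weight in Section 3.1 we take $f=f_\mu$, where $\mu=\min(\lambda^*,\lambda_{j_0})$. Then
$$f\le L\le H,\qquad f\le f_{\lambda_j}\quad(j\ge j_0),\qquad f_{\lambda^*}\le f+2/D^2.\tag{7}$$
The last inequality holds because $\lambda^*>\mu$ is possible only when $\Lambda=1/D$.

For a power of two $T\ge D$, let $\omega(T)$ be the least power of two that is at least $\sqrt{\Lambda T}$. Then
$$\max(1,L/2)\le\omega(T)\le T,\qquad\omega(KT)=\sqrt K\,\omega(T).$$

Given a start state $y$ and a set $I$ of times, write $G_I=\sum_{t\in I,\,t\ge0}P^t(y,\cdot)$. For a set $I$ of nonnegative times, $G_IQ_j=\mathbf E[\gamma^{S_j}G_{I+S_j}]$. The next two lemmas apply (2) to multiples of these vectors.

**Lemma 3** *(Initial Scales) For powers of two $D\le T<KD$, we have $N(T,\omega(T))\le K^CLD^{1/4}$.*

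**Proof:** Write $\omega=\omega(T)$ and $W=2\sqrt K\omega$. Let $I$ range over the dyadic intervals of length ω in $[T,2T)$. For integers $-1\le o\le2T/W$, let $\alpha_o=G_{[oW,(o+4)W)}/(4W)$.

Fix $j\in\mathcal J$. By (6), with probability at least 1/2 we have both $|S_j-\mathbf ES_j|\le W$ and $S_j\le D$. On this event $\gamma^{S_j}\ge1/2$. Also $I-S_j$ consists of nonnegative times in $[oW,(o+4)W)$, where
$$o=o(I,j)=\lfloor(\min I-\mathbf ES_j)/W\rfloor-1.$$
It follows that
$$\alpha_oQ_j\ge\frac1{16W}\sum_{I:\,o(I,j)=o}G_I.$$
Sum (2) over the at most $4T/\omega$ values of $o$, and use (7) and nonnegativity. We obtain $|\mathcal J|\sum_I\|G_I\|^2\le CW^2T/\omega$. By (6),
$$a:=\omega^{-1}\sum_I\|G_I\|^2\le K^CL.$$

For admissible $g$ of norm 1, Cauchy–Schwarz gives $\mathbf EZ_g\le\sqrt a$ and $Z_g\le\sqrt{TL}$. So $(\mathbf EZ_g^{4/3})^{3/2}\le a^{3/4}(TL)^{1/4}\le K^CLD^{1/4}$. □

**Lemma 4** *(Time-Averaged Term) For powers of two $D\le T\le KH$, we have $\Gamma(T)\le K^CLT^{3/2}D^{-1/4}$.*

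**Proof:** Put $\rho=G_{[T/2,3T)}/(3T)$, $\alpha=G_{[0,3T)}/(3T)$ and $T'=\min(T,H)/4$. For $j\le j(T')$, we have $S_j\le2T'$ with probability at least 1/2, and hence $\alpha Q_j\ge\rho/4$. By (2),
$$\sum_{j=j_0}^{j(T')}\sum_x\rho(x)^2f_{\lambda_j}(x)\le16.\tag{8}$$
This range includes $\mathcal J$. So (6) and (7) give
$$\max_x\rho(x)f(x)\le K^CL/\sqrt D.\tag{9}$$

Next let $F_m=\sum_{l<m}P^lf$ and $m_j=\lfloor\min(L_j,T')\rfloor$. The $m_j$ in the range of (8) sum to at least $T'/4$. The coefficient of $P^kv$ in $F_{m_j}$ is at most
$$L(\gamma\mu)^{2(k-m_j+1)_+}\le CL(\gamma\lambda_j)^{2k},$$
because $\mu\le\lambda_j$ and $(\gamma\lambda_j)^{m_j-1}\ge1/(2e)$. Thus $F_{m_j}\le CLf_{\lambda_j}$. By (8), some integer $1\le m\le T$ satisfies
$$\sum_x\rho(x)^2F_m(x)\le CLm/T'\le K^CLm/T.\tag{10}$$

Suppose first that $h$ is the indicator of a set $E$ of states, and let $Z$ be the corresponding sum. Cut $[T/2,3T)$ into $O(T/m)$ pieces of length at most $m$. By telescoping, the 4/3 power of the sum over one piece is at most
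$$\frac43\sum_{t\in\text{piece}}(f\mathbf 1_E)(X_t)\Big(\sum_{l<m}f(X_{t+l})\Big)^{1/3}.$$
Apply Jensen's inequality given $X_t$, and then Hölder's inequality over pieces and over states:
$$\mathbf EZ^{4/3}\le C\Big(\frac Tm\Big)^{1/3}T\sum_{E}\rho fF_m^{1/3}\le C\Big(\frac Tm\Big)^{1/3}T\,(\max\rho f)^{1/3}\Big(\sum\rho^2F_m\Big)^{1/3}\Big(\sum_Ef\Big)^{2/3}.$$
By (9) and (10), this is at most $K^CTL^{2/3}D^{-1/6}\|h\|^{4/3}$, as required.

For general $h$ of norm 1, the states with $f<H^{-6}$ or $h<H^{-4}$ contribute $O(1)$ to $Z$. On the other states $H^{-4}\le h\le H^3$. Splitting them into $O(\log H)$ dyadic level sets reduces the claim to indicators. □

### 3.3 Iterating the recurrence

**Proof of Theorem 1:** Let $R(T)=N(T,\omega(T))/(L\sqrt T\,D^{-1/4})$. Lemma 3 gives $R(T)\le K^C$ for $D\le T<KD$. Lemmas 2 and 4 give
$$R(T)\le(\log H)^C\big(R(T/K)+K^C\big)\qquad(KD\le T\le KH).$$
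There are at most $\log H/\log K$ steps, and $(\log H)^{\log H/\log K}\le K$. Hence
$$N(T,\omega(T))\le K^CL\sqrt T\,D^{-1/4}\qquad(D\le T\le KH).\tag{11}$$

Let $p_j(t)$ be the probability that $j$ independent geometric variables of mean $L$ sum to $t$. Row $y$ of $B_{\lambda^*}^j$ is
$$\nu_j=\sum_tp_j(t)\gamma^tP^t(y,\cdot).$$
By (7), $A(\lambda^*)\le\max_y\sum_j\|\nu_j\|^2+2H/D^2$. We split the sum over $t$ into $O(\log H)$ ranges and bound $\sum_j\|\nu_j\|^2$ for each range separately. This costs only logarithmic factors.

For $t\ge1$,
$$p_j(t)=L^{-1}\Pr[\mathrm{Bin}(t-1,1/L)=j-1],\qquad\sum_jp_j(t)=1/L.$$
By Jensen's inequality and $f\le L$, the range $t<D$ contributes at most $L+D\le3D$. In the same way, times $t>KH$ contribute at most $\sum_{t>KH}\gamma^{2t}\le1$.

It remains to treat a range $[T,2T)$ with $D\le T\le KH$. Divide it into dyadic intervals $I$ of length $\omega=\omega(T)$. Taking $g(t,\cdot)=G_I$ for $t\in I$ in the definition of $N$ gives
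$$\sum_I\|G_I\|^2\le\omega N(T,\omega).$$

The binomial variable above has variance $(t-1)\Lambda/L^2$. Its largest atom is at most $C$ divided by its standard deviation, so $p_j(t)\le C/\omega$ on this range. Also $p_j$ is unimodal in $t$, with a mode at $\lfloor(j-1)L\rfloor+1$. Each $I$ contains at most $\omega/L+1$ of these modes. For every other $j$, the maximum $\bar p_j(I)=\max_{t\in I}p_j(t)$ is attained at an endpoint of $I$. Since $\omega\ge L/2$, we get
$$\sum_I\bar p_j(I)\le C/\omega,\qquad\sum_j\bar p_j(I)\le C/L.$$
By Cauchy–Schwarz and (11), the range contributes at most
$$\sum_j\Big\|\sum_I\bar p_j(I)G_I\Big\|^2\le\frac{C}{\omega L}\sum_I\|G_I\|^2\le K^C\sqrt H\,D^{-1/4}.$$
Altogether,
$$A(\lambda^*)\le K^C\big(D+\sqrt H\,D^{-1/4}+H/D^2\big)\le K^CH^{2/5}.\qquad\square$$

The exponent 2/5 comes from balancing $D$ against $\sqrt H\,D^{-1/4}$. The example below has one part for each of these terms.

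## 4 A Matching Example

**Theorem 2** *(A Schedule That Beats Every Asymptote) There are a process with $O(H^3)$ states and a decreasing schedule σ with $O(H^{2/5})$ phases such that*
$$A(\sigma)\le C\log H,\qquad A(\lambda)\ge c\,H^{2/5}/\log H\quad\text{for every }\lambda\in[0,1].$$

**Proof:** In this section let $p=\lceil H^{1/5}\rceil$, $D=p^2$ and $\epsilon=(\log H)/D$. A *cluster* consists of one *hub* and a *pool* of $\lceil H^2\rceil$ other states. A *noisy* state pays a fair ±1 reward, and every other state pays 0. Thus $V=0$, and $v$ is the indicator of the noisy states. The process has an absorbing state and two parts.

- *Part I* is a single cluster with a noisy pool and a quiet hub $z$. At each step the chain is absorbed with probability ε. Otherwise it moves to $z$ or to a uniformly random pool state, with equal probability.
- *Part II* is a line of $\lceil2H\rceil+1$ clusters with noisy hubs and quiet pools. At each step the chain advances one cluster with probability $p^{-3}$, and otherwise stays in its cluster. It then lands on the hub with probability $1/p$, and otherwise on a uniformly random pool state. Advancing from the last cluster means absorption.

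*Fixed $\lambda\ge1/2$.* Start at $z$. Put $\eta=\gamma(1-\epsilon)\ge1/2$ and $\beta=(1-\lambda)\eta/(1-\eta\lambda)$. Then
$$B_\lambda^j(z,z)\ge\frac{\beta^j}2,\qquad f_\lambda(z)\ge\frac12\sum_{l\ge1}(\eta\lambda)^{2l}\ge\frac c{1-\eta\lambda}.$$
Since $1-\beta=(1-\eta)/(1-\eta\lambda)$, we obtain
$$A(\lambda)\ge\frac{f_\lambda(z)}{4(1-\beta^2)}\ge\frac c{1-\eta}\ge\frac{cD}{\log H}.$$

*Fixed $\lambda\le1/2$.* Start in the first cluster of Part II, and let $1\le j\le H/4$. Both the mean and the variance of $S_j$ are at most $H/2$. On an unending line, the number of advances by time $S_j$ would be $\mathrm{Bin}(S_j,p^{-3})$, which has variance at most $H/p^3$. With probability at least 1/2, this number is within $2\sqrt{H/p^3}$ of its mean and $S_j\le2H$. On that event there is no absorption, and $\gamma^{S_j}\ge c$.

So the corresponding row of $B_\lambda^j$ places mass at least $c/p$ on at most $5\sqrt{H/p^3}$ hubs. At each hub $f_\lambda\ge1$. By Cauchy–Schwarz, term $j$ of (1) is at least $c/\sqrt{pH}$. Summing over $j$ gives
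$$A(\lambda)\ge c\sqrt{H/p}\ge cH^{2/5}.$$

*The schedule.* Set $\lambda_j=0$ for $j<D$. From $j=D$ on, set $L_j=p^32^{j-D}$, up to and including the first value that is at least $H$. Follow this with $\lambda_J=1$. In forward order, the schedule makes one Monte Carlo update, doubles $1-\lambda$ for $O(\log H)$ phases, and ends with $D$ phases of TD(0).

Fix any start state. The term $j=0$ of (1) is at most 1, and the absorbing state contributes nothing. We treat the remaining states for $j\ge1$, using $f_\lambda\le H$ and $J\le H$.

Each pool state has mass at most $H^{-2}$ under $Q_j$. So the pools contribute at most $1/H$ per phase, and at most 1 in all.

The hub $z$ contributes nothing for $j<D$, since $f_0(z)=0$. For $j\ge D$ its mass is at most $(1-\epsilon)^D\le1/H$. It too contributes at most 1 in all.

The hubs of Part II have total mass at most $1/p$, and $f_{\lambda_j}\le1+\min(L_j,H)/p$ on them. They contribute at most $p^{-2}$ in each phase $1\le j<D$, where $f_0=1$. In phase $D$ they contribute at most 2.

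Finally let $j>D$. From any state, the expected number of visits to a given hub of Part II at positive times is at most $p^2$. Since $B_\lambda\le(1-\lambda)\sum_{k\ge1}P^k$ entrywise, that hub has mass at most $p^2/L_{j-1}$ under $Q_j$. Also $\min(L_j,H)\le2L_{j-1}$. These hubs therefore contribute at most
$$\frac p{L_{j-1}}\Big(1+\frac{2L_{j-1}}p\Big)\le3$$
in each of $O(\log H)$ phases. Hence $A(\sigma)\le C\log H$. □

The two parts place opposite demands on λ. Part I penalizes long backups, but forgets them within $D$ phases. Part II penalizes short backups, but only when they are used for much longer than $D$ phases. A schedule can meet both demands, and a fixed value cannot.

## 5 Conclusion

Theorems 1 and 2 give
$$\sup\ \frac{\inf_\lambda A(\lambda)}{A(\sigma)}=H^{2/5+o(1)},$$
where the supremum is over decreasing schedules and finite processes with $v\ne0$. By Lemma 1, the same holds for the actual worst-state mean squared errors whenever $n\ge2H^2$. Scheduling λ can thus lower the final error polynomially, an effect that the recurrence of [4] cannot express, and 2/5 is the exact exponent of this effect.

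The upper bound does not cover schedules that raise λ or adapt it to the data, and we have not determined the subpolynomial factor.
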